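# Minimax Estimation of Sparse Covariance and Precision Matrices for Linear Processes with Fewer than Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a $p$-dimensional time series with only $q\in(2,4)$ moments, existing guarantees for a covariance or precision matrix with $s$ nonzero entries per row are of order $s(\log p/n)^{1-2/q}$. We show that for linear processes whose innovations have independent coordinates, the minimax rate under the matrix $\ell_1$-norm is
$$s\sqrt{\frac{\log p}{n}}+\sqrt s\Big(\frac{\log p}{n}\Big)^{1-2/q}.$$
Under the spectral norm the rate is the same, up to a factor $(\log n)^{1-2/q}$ in the second term. For $q\le 8/3$, these statements require the rate to be $O((\log n)^{-2})$. The sample size needed for consistency therefore has a phase transition at $8/3$ moments rather than four. For $q>8/3$, the Gaussian condition $s^2\log p=o(n)$ is necessary and sufficient. For $q<8/3$, the required sample size is $s^{q/(2q-4)}\log p$, up to powers of $\log n$. The dimension may grow exponentially in a power of $n$.

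*Key words and phrases:* Covariance matrix, heavy tails, linear process, minimax rate, phase transition, precision matrix.

## 1. Introduction

Suppose we observe $\mathbf x_1,\dots,\mathbf x_n$ from a stationary process in $\mathbb R^p$, with $p\ge n$. We want to estimate its covariance matrix $\Sigma$, or its precision matrix $\Omega=\Sigma^{-1}$, when the target has at most $s$ nonzero entries per row. Throughout, put
$$N=n/\log p,\qquad \gamma=1-2/q .$$
For independent Gaussian data, the optimal rate under the spectral and matrix $\ell_1$-norms is $sN^{-1/2}$ (Cai and Zhou (2012), Cai, Liu and Zhou (2016)). Robust estimators reach this rate with four moments (Avella-Medina et al. (2018)). Time series versions are given by Zhang (2021) and Xu et al. (2026).

Less is known when $2<q<4$. Avella-Medina et al. (2018) estimate each entry of $\Sigma$ at the rate $N^{-\gamma}$. Zhang (2021) obtains this rate under dependence, up to logarithms, and identifies a phase transition at four moments. Regularizing these entrywise estimates gives the matrix rate $sN^{-\gamma}$, so that consistency requires $n\gg s^{q/(q-2)}\log p$. This is the best guarantee we know of for the model below. Related work treats autoregressive transition matrices (Wang and Tsay (2023)), unstructured matrices with $n\gtrsim p$ (Srivastava and Vershynin (2013)), and elliptical laws, whose heavy tails come from a single radial variable (Goes, Lerman and Nadler (2020), Ding and Zheng (2024)).

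We ask how many moments are really needed to estimate a sparse matrix from a sample of Gaussian size. We answer this for the leading example of Zhang (2021), the linear process
$$\mathbf x_i=\mu+\sum_{h\ge0}A_h\varepsilon_{i-h},\tag{1.1}$$
under the decay condition of Liu and Zhang (2021). The matrices $A_h$ are unknown and may be dense. The rate is
$$r_n=sN^{-1/2}+\sqrt s\,N^{-\gamma}.\tag{1.2}$$
In effect, the heavy-tail error $N^{-\gamma}$ is paid once per row in Euclidean norm, rather than once per entry. The table gives the resulting order of $n/\log p$ needed for consistency, ignoring powers of $\log n$.

| $q$ | Earlier sufficient order | Necessary and sufficient order |
|---|---|---|
| $3$ | $s^3$ | $s^2$ |
| $8/3$ | $s^4$ | $s^2$ |
| $5/2$ | $s^5$ | $s^{5/2}$ |

Section 2 reduces the series to independent blocks. Section 3 gives the main tool, an estimator of a single vector $\Sigma w$. Section 4 contains the upper and lower bounds for matrices. The proofs are in the Supplementary Material that follows.

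For a vector $v$, let $|v|$ and $|v|_1$ be its Euclidean and $\ell_1$-norms, $v_S$ its restriction to $S$, and $|v|_{(s)}=\max_{|S|\le s}|v_S|$. The standard basis vectors are $e_j$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\ell_1}$ are the spectral norm, the Frobenius norm and the largest absolute column sum. For a random variable, $\|\cdot\|_q$ is the $L^q$-norm. The Huber function is $\varphi_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the parameters $q,K,\rho,a$ introduced below.

## 2. Reduction to Independent Blocks

**Assumption 1.** In (1.1), the $\varepsilon_i$ are i.i.d. vectors of any finite dimension, with independent centered coordinates satisfying $\mathbb E|\varepsilon_{ik}|^q\le1$. Moreover, $\|A_h\|\le K\rho^h$. Here $q\in(2,4)$, $K\ge3$ and $\rho\in(0,1)$ are fixed.

**Assumption 2.** We have $p\ge n$ and $s^2\le N$, and $N$ exceeds a sufficiently large constant.

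Let $g=\lceil12\log N/\log(1/\rho)\rceil$ and $m=\lfloor n/(24g)\rfloor$, and put
$$\nu=(\log p)/m\asymp g/N.$$
Cut the data into six consecutive intervals of length $\lfloor n/6\rfloor$, and discard the first, third and fifth. In each remaining interval, take $m$ disjoint stretches of length $4g$. From the stretch following time $t_0$, form the *observed block*
$$z_i=(\mathbf x_{t_0+g+i}-\mathbf x_{t_0+3g+i})/\sqrt2+G_i,\qquad 1\le i\le g,\tag{2.1}$$
where all the $G_i$ are simulated independently from $\mathcal N(0,I)$. This gives three samples of $m$ blocks.

An *ideal block* is defined by (2.1), with $\mathbf x_i$ replaced by $\sum_{h<g}A_h\varepsilon_{i-h}$ and with another copy of the Gaussian noise. Its vectors have a common covariance matrix $\Gamma$, and $\|\Gamma-I-\Sigma\|\lesssim N^{-3}$.

**Lemma 1.** *Under Assumptions 1 and 2, the observed and ideal blocks can be coupled so that the following holds for each sample.*

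*(i) Its ideal blocks are i.i.d. and independent of the earlier observed samples.*

*(ii) Let $V$ be a set of at most $N$ coordinates, determined by the earlier observed samples. With probability at least $1-p^{-6}$, all but $C_0\log p$ observed blocks agree on $V$ with their ideal counterparts.*

We write $\mathrm{MoM}_k$ for the median of means (see Devroye et al. (2016)) computed from $\lceil C_1k\log p\rceil$ equal groups of blocks. Here $C_1$, and later $C_2$ and $C_3$, are sufficiently large constants.

## 3. Robust Estimation of a Covariance Vector

Let $w$ be an $s$-sparse unit vector, possibly depending on the first sample. For each block, define
$$Y=\frac1g\sum_{i=1}^g(w^\top z_i)z_i .$$
For an ideal block, $\mathbb EY=\sigma:=\Gamma w$. In this section we take $s$ to be a power of two. Rounding $s$ down changes $|\cdot|_{(s)}$ by a factor of at most $\sqrt2$. Set
$$\tau=N^{2/q},\qquad\kappa=\nu^{2\gamma-1}+g^{-2}\nu^{-1/2}.$$

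For $k\in\{1,2,4,\dots,s\}$, let $\mathcal A_k$ be the set of nonzero $k$-sparse vectors with integer entries in $[-s,s]$. Define
$$f_{v,k}=\mathbf 1\{|v^\top Y|>\kappa|v|/\sqrt k\}\quad(v\in\mathcal A_k),\qquad h_l=\min(Y_l^2/\kappa^2,1).$$
Let $\mathbb P_2$ denote the average over the second observed sample. The estimator $\hat\sigma(w)$ has two steps.

**Step I.** Let $\hat U$ be a smallest set $U$ of coordinates such that
$$\mathbb P_2f_{v,k}\le C_2k\nu,\qquad \mathbb P_2h_l\le C_2\{\nu+1/(g\kappa^2)\}\tag{3.1}$$
for all $k$, all $v\in\mathcal A_k$ vanishing on $U$, and all $l\notin U$. For $l\notin\hat U$, put $\hat\sigma_l=\mathbb P_2\varphi_\kappa(Y_l)$.

**Step II.** For each block of the third sample, compute $Q=\sum_{i\le g}|z_{i,\hat U}|^2$. Let $\hat c$ be the median of these values, rounded to a multiple of $\tau$. With $\psi(x)=\min\{1,(2-|x|)_+\}$, put
$$\omega=\psi\Big(\frac{Q-\hat c}{C_3\tau}\Big),\qquad\hat\sigma_l=\frac{\mathrm{MoM}_1(\omega Y_l)}{\mathrm{MoM}_1(\omega)}\quad(l\in\hat U).$$
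A ratio with zero denominator is read as zero.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-p^{-4}$,*
$$|\hat\sigma(w)-\Gamma w|_{(s)}\lesssim\Delta:=\sqrt{s/N}+N^{-\gamma}+\sqrt s\,N^{-2\gamma}(\log N)^2 .$$

**Remark 1.** Truncating coordinates separately cuts a large innovation by different amounts in different coordinates, and the resulting biases can accumulate along a row. A common weight $\omega$ avoids this, but the statistic $Q$ can detect large innovations only in sets of at most about $N$ coordinates. Step I finds such a set and certifies that coordinatewise truncation is harmless outside it. The certificate controls even the bias from events too rare to appear in the sample.

## 4. Estimation of Covariance and Precision Matrices

Among the processes satisfying Assumption 1, let $\mathcal U(s)$ consist of those for which every row of $\Sigma$ is $s$-sparse. Let $\mathcal V(s)$ consist of those for which $\lambda_{\min}(\Sigma)\ge1/K$ and every row of $\Omega$ is $s$-sparse. Put
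$$r_n^+=\sqrt s\,\Delta=r_n+sN^{-2\gamma}(\log N)^2.$$
Note that $r_n^+\asymp r_n$ if $q>8/3$, and also, for every $q$, if $r_n(\log N)^2\lesssim1$.

### 4.1. Covariance matrices

Let the $j$th column of $\tilde\Sigma$ retain the $s$ entries of $\hat\sigma(e_j)-e_j$ that are largest in absolute value. Let $\hat\Sigma$ be a symmetric matrix closest to $\tilde\Sigma$ in $\|\cdot\|_{\ell_1}$.

**Theorem 2.** *Under Assumption 2, for every process in $\mathcal U(s)$, with probability at least $1-p^{-2}$,*
$$\|\hat\Sigma-\Sigma\|\le\|\hat\Sigma-\Sigma\|_{\ell_1}\lesssim r_n^+ .$$

**Remark 2.** Step I is a combinatorial search, and the tuning uses $q,K,\rho,s$. We do not know whether $r_n$ is attainable in polynomial time. Part of the gain is: replacing $\hat\sigma_l$ by $\mathrm{MoM}_1(Y_l)$ gives the rate $sN^{-1/2}+s^{1-\gamma}N^{-\gamma}$ (see Section S5). For $q\ge3$, this already yields consistency when $s^2=o(N)$.

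### 4.2. Precision matrices

Fix a $1/4$-net of the unit sphere of each $4s$-dimensional coordinate subspace. Using the first sample, choose a symmetric matrix $\Sigma^0$ minimizing
$$\max_u\Big|u^\top(\Sigma^0+I)u-\mathrm{MoM}_s\Big(g^{-1}\sum_i(u^\top z_i)^2\Big)\Big|,$$
where $u$ ranges over these nets. The use of directional medians follows Lugosi and Mendelson (2019). For each $j$, we compute a pilot estimate and a one-step correction, both minimizing over $s$-sparse $w$:
$$w_j^0\in\arg\min|\Sigma^0w-e_j|_{(2s)},\qquad y_j=|w_j^0|\,\hat\sigma(w_j^0/|w_j^0|)-w_j^0,$$
$$w_j^1\in\arg\min|y_j+\Sigma^0(w-w_j^0)-e_j|_{(2s)}.$$
Let $\hat\Omega$ be a symmetric matrix closest to $(w_1^1,\dots,w_p^1)$ in $\|\cdot\|_{\ell_1}$.

**Theorem 3.** *Under Assumption 2, for every process in $\mathcal V(s)$, with probability at least $1-p^{-2}$,*
$$\|\hat\Omega-\Omega\|\le\|\hat\Omega-\Omega\|_{\ell_1}\lesssim r_n^+ .$$

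Unlike Theorem 4 of Zhang (2021), this bound does not involve $\|\Omega\|_{\ell_1}$. That theorem, on the other hand, covers nonlinear processes and approximate sparsity.

### 4.3. Lower bounds and the phase transition

**Theorem 4.** *Let $p\ge n^{1+a}$ for a fixed $a>0$, let $s\ge2$, and let $N$ be sufficiently large. Put $r_n^-=sN^{-1/2}+\sqrt s\,(N\log N)^{-\gamma}$. Every estimator $\check\Sigma$, randomized or not, satisfies*
$$\sup_{\mathcal U(s)}\mathbb P\{\|\check\Sigma-\Sigma\|_{\ell_1}\ge c(1\wedge r_n)\}\ge\tfrac14,\qquad
\sup_{\mathcal U(s)}\mathbb P\{\|\check\Sigma-\Sigma\|\ge c(1\wedge r_n^-)\}\ge\tfrac14 .$$
*The same bounds hold for estimating $\Omega$ over $\mathcal V(s)$.*

The least favorable processes are independent over time. They use the freedom, allowed by Assumption 1, to give different laws to different coordinates of $\varepsilon_i$. Since $\gamma>1/4$ exactly when $q>8/3$, Theorems 2–4 give the following.

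**Corollary 1.** *Let $p\ge n^{1+a}$, $s\ge2$ and $N\to\infty$. For either matrix and either norm:*

*(i) If $q>8/3$, uniformly consistent estimation is possible if and only if $s^2\log p=o(n)$. For $N^{4/q-1}\le s\le N^{1/2}$, the minimax rate is exactly the Gaussian rate $sN^{-1/2}$.*

*(ii) If $q\le8/3$, it is possible when $s=o\{N^{2\gamma}/(\log N)^2\}$, and only when $s=o\{(N\log N)^{2\gamma}\}$.*

**Remark 3.** Moment bounds alone, even in all directions, cannot yield (1.2). Under Assumption 2, take
$$\mathbf x=G+\eta^{-1/q}\mathbf 1_AG',\qquad G\sim\mathcal N(0,I),\quad G'\sim\mathcal N\big(0,I+(e_1v^\top+ve_1^\top)/2\big),$$
with $G,G',A$ independent and $\mathbb P(A)=\eta=cs/N$. Then $\sup_{|u|=1}\|u^\top\mathbf x\|_q\lesssim1$. Let $v\perp e_1$ range over a Varshamov–Gilbert family of $p^{c's}$ sparse unit vectors at mutual $\ell_1$-distance $\gtrsim\sqrt s$. The Kullback–Leibler divergences are $O(n\eta)$, so Fano's inequality forces an $\ell_1$-error of order $\sqrt s\,(s/N)^\gamma$. At $s\asymp\sqrt N$, this diverges for every $q<4$.

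## Supplementary Material

Write $L=\log p$. Expectations of block statistics always refer to ideal blocks.

### S1. Proof of Lemma 1

Let $R_i=\sum_{h\ge g}A_h\varepsilon_{i-h}$. Before noise is added, corresponding observed and ideal entries differ by some $\vartheta$ with $|\vartheta|\le|R_{il}|+|R_{i'l}|$, where $i,i'$ are the two times involved. Given all innovations, couple the two noises, independently across entries, so that the entries coincide with probability at least $1-|\vartheta|$. Each noise array is then standard normal and independent of the innovations. An ideal block uses only innovations from its own stretch, which proves (i).

Let $t_1$ be the start of the discarded interval preceding the sample. The contribution of innovations before $t_1$ to $\sum_i|R_i|_1$, summed over the sample, has mean $O(np\rho^{n/6})$. Since $n=NL$, it is at most one with probability at least $1-p^{-7}$.

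For $t\ge t_1$, put $W_t=\sum_h\rho^{-h/2}|(A_h\varepsilon_t)_V|_1$. Given $V$, these variables are i.i.d. with mean $O(N)$. Mark the time $t+h$ if $h\ge g$ and $W_t>\rho^{-h/4}$, and let $J_t$ count the marks made by $t$. Since $\rho^{g/4}\le N^{-3}$,
$$\mathbb P(J_t\ge j)\lesssim N^{-2}\rho^{j/4},\qquad\mathbb E\rho^{-J_t/8}\le1+CN^{-2}.$$
Hence $\sum_{t_1\le t\le n}J_t\lesssim L$ with probability at least $1-p^{-7}$.

At an unmarked time $i$, these innovations contribute at most $\sum_{h\ge g}\rho^{h/4}\lesssim N^{-3}$ to $|R_{i,V}|_1$. The blocks without marks thus have conditionally independent mismatches on $V$, with probabilities summing to $O(1+nN^{-3})=O(L)$. Chernoff's inequality completes the proof. ∎

### S2. Moment bounds

We use two standard inequalities. The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum X_i|^b\le2\sum\mathbb E|X_i|^b$ for independent centered variables and $1\le b\le2$. Two applications of the Burkholder and Minkowski inequalities give
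$$\Big\|\sum_{\alpha\ne\alpha'}F_{\alpha\alpha'}\xi_\alpha\xi_{\alpha'}\Big\|_q\lesssim\|F\|_F\tag{S.1}$$
for independent centered $\xi_\alpha$ with $\|\xi_\alpha\|_q\lesssim1$.

An ideal block can be written as $z_i=T_i\xi$, where the coordinates $\xi_\alpha$ are independent and *symmetric*, with $\|\xi_\alpha\|_q\lesssim1$. The map $\xi\mapsto(z_1,\dots,z_g)$ has norm at most $1+\sum_h\|A_h\|\lesssim1$. For an orthogonal projection $P$, let $B(P)=\sum_iT_i^\top PT_i$, with diagonal entries $\beta_\alpha(P)$. Then
$$\|B(P)\|\lesssim1,\qquad\beta_\alpha(P)\lesssim1,\qquad\sum_\alpha\beta_\alpha(P)\lesssim g\operatorname{rank}P.\tag{S.2}$$
We identify a set of coordinates with its projection.

Split the quadratic form $Y$ into its diagonal and off-diagonal parts:
$$Y=Y^d+Y^o,\qquad Y^d=\sum_\alpha c_\alpha\xi_\alpha^2,\qquad\mathbb EY^d=\sigma .$$
Put $b_\alpha^2=\beta_\alpha(ww^\top)$, so that $\sum b_\alpha^2\lesssim g$. For every unit vector $u$,
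$$|Pc_\alpha|\le b_\alpha\sqrt{\beta_\alpha(P)}/g,\qquad\sum_\alpha|u^\top c_\alpha|\lesssim1,\qquad\|u^\top Y^o\|_q\lesssim g^{-1/2}.\tag{S.3}$$
The first two bounds follow from the Cauchy–Schwarz inequality. The third follows from (S.1), because the matrix $g^{-1}\sum_iT_i^\top wu^\top T_i$ has rank at most $g$ and norm $O(1/g)$.

Let $\Phi(u)=\sum_\alpha|u^\top c_\alpha|^{q/2}$, so that $\mathbb E|u^\top(Y^d-\sigma)|^{q/2}\lesssim\Phi(u)$. Let $u_1,\dots,u_\ell$ be orthonormal, and let $P$ project onto their span. Hölder's inequality, used twice, gives
$$\sum_{j\le\ell}\Phi(u_j)\le\frac{\ell^{1-q/4}}{g^{q/2}}\Big(\sum_\alpha b_\alpha^2\Big)^{q/4}\Big(\sum_\alpha\beta_\alpha(P)^{q/(4-q)}\Big)^{1-q/4}\le C_*\ell\,(g\ell)^{1-q/2}.\tag{S.4}$$

For $0\le\beta\lesssim1$, the moment bound and $\tau^{1-q/2}=N^{-\gamma}$ imply
$$\mathbb E\xi_\alpha^2\mathbf 1\{\beta\xi_\alpha^2>\tau\}\lesssim N^{-\gamma},\qquad\mathbb E\xi_\alpha^2\min(\beta\xi_\alpha^2,\tau)\lesssim N^{1-2\gamma}.\tag{S.5}$$
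For a set $U$, let $Y^-=\sum_\alpha c_\alpha\xi_\alpha^2\mathbf 1\{\beta_\alpha(U)\xi_\alpha^2\le\tau\}$. By (S.3), $|\mathbb EY^-|\lesssim1$. By (S.3) and (S.5), the total variance of $Y_U^-$ is $O(N^{1-2\gamma}/g)$. Therefore, for $S\subset U$ with $|S|\le s$,
$$\mathbb E|Y_S^o|^2+\mathbb E|Y_S^-|^2\lesssim(s+N^{1-2\gamma})/g\lesssim\Delta^2/\nu.\tag{S.6}$$

Finally, Hoeffding's inequality gives the following property when $C_1$ is large.

**(M)** Suppose that an ideal group mean misses its expectation by more than $x$ with probability at most $1/8$. Then, outside an event of probability $p^{-20k}$, $\mathrm{MoM}_k$ has error at most $x$, even if $4C_0kL$ blocks are altered.

The groups have size of order $1/(k\nu)$. For the statistic $u^\top Y$ with $|u|=1$, we may thus take
$$x\lesssim\sqrt{k/N}+(k\nu)^\gamma\Phi(u)^{2/q}.\tag{S.7}$$

### S3. Three lemmas

Put $H=\min\{N,N^{(2-2\gamma)/(1+2\gamma)}\}$. Then $\sqrt N\le H\le N$ and $H^{1/2+\gamma}\le N^{1-\gamma}$. If $\gamma\le1/4$, then $H=N$. If $\gamma>1/4$, then $H^\gamma\ge N^{1/4+c}$ for some $c>0$, because $(4\gamma-1)(1-2\gamma)>0$.

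**Lemma 2 (A small exceptional set).** *There is a set $U^*$ with $|U^*|\lesssim H/g$ such that $\mathbb Ef_{v,k}\lesssim k\nu$ for all $k$ and all $v\in\mathcal A_k$ vanishing on $U^*$, and $\mathbb Eh_l\lesssim\nu+1/(g\kappa^2)$ for all $l\notin U^*$.*

*Proof.* Let $\ell_k=\lceil H/(kg^2)\rceil$. For each $k$, choose a maximal family of disjointly supported $k$-sparse unit vectors with $\Phi(u)>C_*(g\ell_k)^{1-q/2}$. By (S.4), it has fewer than $\ell_k$ members, so it covers at most $H/g^2$ coordinates. Let $U^*$ be the union of these supports over the $O(g)$ values of $k$, together with the $O(g)$ coordinates where $\sigma_l^2>1/g$.

Let $u$ be a $k$-sparse unit vector vanishing on $U^*$. By maximality, $\Phi(u)\lesssim(kg/H)^{q/2-1}$. We claim that
$$\mathbb E\big(\sqrt k\,|u^\top(Y^d-\sigma)|/\kappa\big)^{q/2}\lesssim k\nu.\tag{S.8}$$
It suffices to check that $k^{2\gamma-1/2}(g\nu/H)^\gamma\lesssim\kappa\nu$. If $\gamma\le1/4$, the left side is $O(\nu^{2\gamma})$. If $\gamma>1/4$, then $k\le\sqrt N$ shows that it is $O(gN^{-1/2-c})=O(g^{-2}\nu^{1/2})$. This proves (S.8).

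Since $k\nu\lesssim gN^{-1/2}$, we also have $|u^\top\sigma|\le\kappa/(3\sqrt k)$ and
$$\mathbb P\{|u^\top Y^o|>\kappa/(3\sqrt k)\}\lesssim(g^4k\nu)^{q/2}\lesssim k\nu.$$
With Markov's inequality, this gives the bound on $\mathbb Ef_{v,k}$. The bound on $\mathbb Eh_l$ follows from (S.3), (S.8) with $k=1$, and
$$h_l\lesssim\{\sigma_l^2+(Y_l^o)^2\}/\kappa^2+(|Y_l^d-\sigma_l|/\kappa)^{q/2}.\qquad∎$$

**Lemma 3 (Tail frequencies certify small bias).** *Let $|S|\le s$. Suppose that $\mathbb Ef_{v,k}\lesssim k\nu$ for all $k$ and all $v\in\mathcal A_k$ supported in $S$. Then $|\sigma_S-\mathbb E\varphi_\kappa(Y_S)|\lesssim\Delta$, where $\varphi_\kappa$ acts coordinatewise.*

*Proof.* Let $\chi$ indicate the event that $\beta_\alpha(S)\xi_\alpha^2\le\tau$ for all $\alpha$. By (S.2), $\mathbb P(\chi=0)\lesssim gs\tau^{-q/2}\asymp s\nu$. We have
$$\sigma_S-\mathbb E\varphi_\kappa(Y_S)=\mathbb E(1-\chi)Y_S+\mathbb E\chi\{Y_S-\varphi_\kappa(Y_S)\}-\mathbb E(1-\chi)\varphi_\kappa(Y_S).$$

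*First term.* By symmetry, $\mathbb E(1-\chi)Y^o=0$. By independence and (S.5), $\mathbb E(1-\chi)\xi_\alpha^2\lesssim N^{-\gamma}+s\nu$. So (S.3) bounds the norm of this term by $C(N^{-\gamma}+s\nu)\lesssim\Delta$.

*Second term.* By the Cauchy–Schwarz inequality, the hypothesis with $k=1$, and (S.6) with $U=S$, its squared norm is at most
$$\sum_{l\in S}\mathbb E(\chi Y_l^2)\,\mathbb P(|Y_l|>\kappa)\lesssim\Delta^2.$$

*Third term.* Fix $v\in\mathcal A_s$ supported in $S$. Arrange the coordinates of $S$ as the leaves of a complete binary tree with $s$ leaves, padding with zeros. For a node $J$ with $k$ leaves, put
$$t_J=\kappa|v_J|/\sqrt k,\qquad Z_J=\varphi_{t_J}(v_J^\top Y_J).$$
The values at the leaves sum to $v^\top\varphi_\kappa(Y)$.

If $J$ has children $J'$ and $J''$, then $|Z_J-Z_{J'}-Z_{J''}|\le3t_J$. This difference vanishes unless one of the three truncations is active, which by hypothesis has probability $O(k\nu)$. At each level, $\sum_J|v_J|\le\sqrt{s/k}\,|v|$. Hence the expected absolute differences at that level sum to $O(\sqrt s\,\kappa\nu|v|)$.

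There are $O(g)$ levels. The value at the root is bounded by $\kappa|v|/\sqrt s$, and $\mathbb P(\chi=0)\lesssim s\nu$. Telescoping gives
$$\mathbb E(1-\chi)|v^\top\varphi_\kappa(Y)|\lesssim g\sqrt s\,\kappa\nu|v|\lesssim\Delta|v|.$$
For any $y\ne0$ supported in $S$, rounding $sy/|y|$ gives such a $v$ with $v^\top y\ge|v||y|/3$. Thus the third term has norm $O(\Delta)$. ∎

**Lemma 4 (The common weight).** *Let $|U|\lesssim H/g$ and $Q=\sum_i|z_{i,U}|^2$. Then $\mathbb E|Q-\mathbb EQ|\lesssim\tau$. Suppose that $|c-\mathbb EQ|\le C_3\tau/2$, and put $\omega=\psi((Q-c)/(C_3\tau))$. Then, for all $S\subset U$ with $|S|\le s$,*
$$\mathbb E\omega\ge\tfrac12,\qquad|\mathbb E\omega Y-\sigma\mathbb E\omega|\lesssim N^{-\gamma},\qquad\mathbb E\omega^2|Y_S|^2\lesssim\Delta^2/\nu.$$

*Proof.* Write $B=B(U)$ and $\beta_\alpha=\beta_\alpha(U)$. Split $Q=\xi^\top B\xi=Q^d+Q^o$ into its diagonal and off-diagonal parts. By (S.1), (S.2) and the von Bahr–Esseen inequality,
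$$\|Q^o\|_q\lesssim\sqrt H,\qquad\mathbb E|Q^d-\mathbb EQ|^{q/2}+\mathbb E|Q-\mathbb EQ|^{q/2}\lesssim H\le\tau^{q/2}.$$
This gives the first assertion, and $\mathbb E\omega\ge1/2$ for large $C_3$.

*Bias.* Define $\omega^d$ like $\omega$, with $Q^d$ in place of $Q$. By symmetry, $\mathbb E\omega^dY^o=0$. We have $|\omega-\omega^d|\le|Q^o|/\tau$, and both weights equal one outside an event of probability $O(H/N)$. Hölder's inequality with exponents $q,q,1/\gamma$ gives, for $|u|=1$,
$$|\mathbb E\omega u^\top Y^o|\lesssim(\sqrt H/\tau)(H/N)^\gamma=H^{1/2+\gamma}/N\le N^{-\gamma}.$$

For the diagonal part, write
$$Q=Q_\alpha+2\xi_\alpha R_\alpha+\beta_\alpha\xi_\alpha^2,$$
where $(Q_\alpha,R_\alpha)$ is independent of $\xi_\alpha$, and $\mathbb ER_\alpha^2\lesssim(B^2)_{\alpha\alpha}\lesssim\beta_\alpha$. Replacing $Q$ by $Q_\alpha$ changes $\omega$ by at most
$$\{(\beta_\alpha\xi_\alpha^2+2|\xi_\alpha R_\alpha|)/\tau\}^{q/2-1}.$$
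Hence $|\operatorname{Cov}(\omega,\xi_\alpha^2)|\lesssim N^{-\gamma}$. By (S.3), $|\mathbb E\omega Y^d-\sigma\mathbb E\omega|\lesssim N^{-\gamma}$.

*Second moment.* By (S.6), it remains to treat $Y^+=Y^d-Y^-$, which involves only indices with $\beta_\alpha>0$. On $\{\omega>0\}$, the inequality $2|\xi_\alpha R_\alpha|\le\beta_\alpha\xi_\alpha^2/2+2R_\alpha^2/\beta_\alpha$ gives
$$\beta_\alpha\xi_\alpha^2\le C\tau+2|Q_\alpha-\mathbb EQ|+4R_\alpha^2/\beta_\alpha .$$
The right side is independent of $\xi_\alpha$ and has mean $O(\tau)$. Therefore
$$\beta_\alpha\xi_\alpha^2\,\mathbb P(\omega>0\mid\xi_\alpha)\lesssim\min(\beta_\alpha\xi_\alpha^2,\tau),$$
and (S.5) yields $\beta_\alpha\mathbb E\omega^2\xi_\alpha^4\lesssim N^{1-2\gamma}$.

Now expand $\mathbb E\omega^2|Y_S^+|^2$. By (S.3), the terms with $\alpha=\alpha'$ total $O(N^{1-2\gamma}/g)$. In the other terms, take absolute values and bound $\omega$ by one. By (S.5), they total at most
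$$C\sum_{l\in S}\Big(N^{-\gamma}\sum_\alpha|c_{\alpha l}|\Big)^2\lesssim sN^{-2\gamma}\lesssim s/g.\qquad∎$$

### S4. Proof of Theorem 1

The ideal blocks of the second sample are independent of $w$. Apply Lemma 1 to the support of $w$ and to every single coordinate. A statistic involving $k$ coordinates of $Y$ is then altered in at most $C_0(k+1)L$ blocks.

Since $|\mathcal A_k|\le p^{2k}$, the Chernoff and Bernstein inequalities show that, with probability $1-O(p^{-5})$,
$$\tfrac12\mathbb Ef-Ck\nu\le\mathbb P_2f\le2\mathbb Ef+Ck\nu\tag{S.9}$$
for all $f=f_{v,k}$ and all $f=h_l$ (with $k=1$), and
$$|\mathbb P_2\varphi_\kappa(Y_l)-\mathbb E\varphi_\kappa(Y_l)|\lesssim\kappa\sqrt{\nu\,\mathbb Eh_l}+\kappa\nu\quad\text{for all }l.\tag{S.10}$$

By Lemma 2 and the upper bound in (S.9), $U^*$ satisfies (3.1). Thus $|\hat U|\lesssim H/g$. By the lower bound in (S.9), every set of at most $s$ coordinates outside $\hat U$ satisfies the hypothesis of Lemma 3. The same bound shows that, for $l\notin\hat U$, the right side of (S.10) is $O(N^{-1/2}+\kappa\nu)=O(\Delta/\sqrt s)$. Hence
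$$|(\hat\sigma-\sigma)_{\hat U^c}|_{(s)}\lesssim\Delta.$$

The ideal blocks of the third sample are independent of $(w,\hat U)$. Apply Lemma 1 with $V=\hat U\cup\operatorname{supp}w$. By the first assertion of Lemma 4 and Hoeffding's inequality, $|\hat c-\mathbb EQ|\le C_3\tau/2$ with probability $1-O(p^{-5})$. This leaves $O(1)$ possible values of $\hat c$.

Apply (M) and Chebyshev's inequality to each of these values and each $l\in\hat U$. With probability $1-O(p^{-5})$,
$$|\mathrm{MoM}_1(\omega Y_l)-\mathbb E\omega Y_l|\lesssim(\nu\,\mathbb E\omega^2Y_l^2)^{1/2},\qquad|\mathrm{MoM}_1(\omega)-\mathbb E\omega|\lesssim\sqrt\nu .$$
Since $|\sigma|\lesssim1$ and $\sqrt\nu\lesssim N^{-\gamma}$, Lemma 4 gives $|(\hat\sigma-\sigma)_{\hat U}|_{(s)}\lesssim\Delta$. ∎

### S5. Proofs of Theorems 2 and 3

*Theorem 2.* Let $y=\hat\sigma(e_j)-e_j$, and let $T$ be the union of the supports of $\tilde\Sigma e_j$ and $\Sigma e_j$. The vector $\tilde\Sigma e_j$ is a best $s$-sparse approximation to $y_T$ in $\ell_1$. By Theorem 1,
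$$|(\tilde\Sigma-\Sigma)e_j|_1\le2|(y-\Sigma e_j)_T|_1\lesssim\sqrt s\,\Delta.$$
Take a union bound over $j$. Symmetrization at most doubles the error, and $\|\cdot\|\le\|\cdot\|_{\ell_1}$ for symmetric matrices. ∎

*Remark 2.* By (S.4), the $\ell$th largest of the numbers $\Phi(e_l)^{2/q}$ is $O((g\ell)^{-\gamma})$. Summing (S.7), with $k=1$, over any $2s$ coordinates gives $O(sN^{-1/2}+s^{1-\gamma}N^{-\gamma})$. The preceding argument then applies. ∎

*Theorem 3.* Put $\delta_0=(s/N)^\gamma$. For each net vector $u$, apply (M) and (S.7) with $w=u$ and $k=s$. These bounds do not use the sparsity of $w$. Lemma 1, applied to single coordinates, bounds the number of altered blocks by $4C_0sL$. By (S.4), $\Phi(u)^{2/q}\lesssim g^{-\gamma}$, so the error is $O(\delta_0)$.

The nets have at most $(9p)^{4s}$ points in total. Thus, with probability $1-O(p^{-5})$, every $4s\times4s$ principal submatrix of $\Sigma^0-\Sigma$ has norm $O(\delta_0)$. For all $2s$-sparse $v$, it follows that
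$$|(\Sigma^0-\Sigma)v|_{(2s)}\lesssim\delta_0|v|,\qquad|\Sigma^0v|_{(2s)}\ge|v|/(2K).\tag{S.11}$$

Let $w^*=\Omega e_j$. The objective defining $w_j^0$ is $O(\delta_0)$ at $w^*$. By (S.11), $|w_j^0-w^*|\lesssim\delta_0$, and in particular $|w_j^0|\asymp1$. By Theorem 1, the objective defining $w_j^1$ takes at $w^*$ the value
$$|y_j-\Sigma w_j^0+(\Sigma^0-\Sigma)(w^*-w_j^0)|_{(2s)}\lesssim\Delta+\delta_0^2.$$
Since $s^2\le N$, we have $\delta_0^2\le N^{-\gamma}$. Using (S.11) again gives $|w_j^1-w^*|\lesssim\Delta$, so $|w_j^1-w^*|_1\lesssim\sqrt s\,\Delta$. Conclude as in Theorem 2. ∎

### S6. Proof of Theorem 4

We take $A_h=0$ for $h\ge1$. After replacing $s$ by $s-1$, we may use $s$ off-diagonal entries per row. We may also decrease $s$, and this accounts for the minimum with one in the statement. Put $D=\lfloor p^{a/(4+4a)}\rfloor$, so that $nD^4\le p$, and let $c_0$ be a small constant. Unused coordinates are independent standard normals.

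For a symmetric $E$ with zero diagonal and $\|E\|\le1/4$, define $\Sigma(E)=I+E$ in the covariance problem and $\Sigma(E)=(I-E)^{-1}$ in the precision problem. In both cases, the task is to estimate $E$.

An *$\eta$-jump* equals $\pm\eta^{-1/q}$ with probability $\eta/2$ each, and is zero otherwise. It has $q$th absolute moment one and variance $\eta^\gamma$. Similar variables are used by Devroye et al. (2016). Each model below has the form $G+F\zeta$, where $G$ is Gaussian with $\|\operatorname{Cov}G\|\le2$, $\zeta$ is a vector of independent jumps, and $\|F\|\le2$. Such a model satisfies Assumption 1 with $K=3$.

**Replication.** Suppose the sample laws of a model on at most $p/D$ coordinates have the form $P_\theta=\pi P_\theta'+(1-\pi)P_\theta''$, where $\pi\ge D^{-1/2}$ does not depend on $\theta$. Place $D$ independent copies on disjoint coordinates, draw their parameters independently from a prior, and reveal the mixture labels. With probability at least $1/2$, some copy is drawn from $P'_\theta$. Given the labels, the other copies carry no information on the first such copy. Both norms decrease on passing to a principal submatrix. So a Bayes lower bound with probability $1/2$ for $(P'_\theta)$ gives a minimax lower bound with probability $1/4$.

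**(a) The term $\sqrt sN^{-\gamma}$ in the $\ell_1$-norm.** Assume $s\le N^{2\gamma}$. Let $\eta=c_0/N$ and $\delta=\eta^\gamma$. Let $v\perp e_1$ have $s$ entries equal to $s^{-1/2}$, and set
$$E_\theta=\theta\delta(e_1v^\top+ve_1^\top),\qquad\theta=\pm1.$$
The part of $\Sigma(E_\theta)$ that depends on $\theta$ is $b^2E_\theta$, where $b^2=1$ or $(1-\delta^2)^{-1}$ in the two problems.

Take $\mathbf x=G+b(e_1+\theta v)\zeta$, with $\zeta$ an $\eta$-jump. The covariance of $G$ that gives $\operatorname{Cov}\mathbf x=\Sigma(E_\theta)$ is $I+O(\delta)$, and does not depend on $\theta$. With probability $(1-\eta)^n\ge p^{-2c_0}\ge D^{-1/2}$, no jump occurs, and the sample then carries no information on $\theta$. Since $\|E_1-E_{-1}\|_{\ell_1}=2\delta\sqrt s$, replication proves the bound.

**(b) The term $\sqrt s(N\log N)^{-\gamma}$ in the spectral norm.** Let $\eta=c_0/(N\log N)$, $\delta=\eta^\gamma$ and $d=\lceil N/c_0\rceil$. Assume $\delta\sqrt s\le1/2$.

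By Theorem 1.1 of Marcus, Spielman and Srivastava (2015), for $s\ge3$ there is a sum $B$ of $s$ permutation matrices of order $d$ whose nontrivial singular values are at most $2\sqrt{s-1}$. Hence
$$B=(s/d)\mathbf 1\mathbf 1^\top+2\sqrt s\,W,\qquad\|W\|\le1,\quad W\mathbf 1=W^\top\mathbf 1=0.$$
For $s\le2$, any sum of $s$ permutation matrices has this form.

Use $dD$ *candidate* coordinates $(k,j)$ and $d$ *anchor* coordinates. For $\theta$ uniform on $\{1,\dots,D\}^d$, let $\Pi_\theta$ be the $d\times dD$ matrix selecting the candidates $(k,\theta_k)$. Let $E_\theta$ be the symmetric bipartite matrix with anchor-by-candidate block $\delta B\Pi_\theta/(2\sqrt s)$. Its rows are $s$-sparse.

Write $E_\theta=E'+E''$, where $E'$ has block $\delta W\Pi_\theta$. Then $\|E'\|\le\delta$, the matrix $E''$ has rank two and norm at most $1/4$, and $E'E''=0$. Consequently
$$\Sigma(E_\theta)=\Sigma(E'')+E'+T,$$
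where $T=0$ or $T=(E')^2(I-E')^{-1}$ in the two problems. In either case, $T=\delta^2FF^\top$ for a matrix $F$ with $2d$ columns and $\|F\|^2\le2$.

Let $\zeta$ consist of $dD$ independent $\eta$-jumps, and $\zeta'$ of $2d$ independent $\eta^2$-jumps. Define
$$\mathbf x=G+\binom{\zeta}{W\Pi_\theta\zeta}+F\zeta',\qquad\operatorname{Cov}G=\Sigma(E'')-\delta\operatorname{diag}(I,WW^\top).$$
Then $\operatorname{Cov}\mathbf x=\Sigma(E_\theta)$. With probability $(1-\eta^2)^{2dn}\ge D^{-1/2}$, $\zeta'$ vanishes throughout the sample. By replication, we may delete it.

An observation is now a fixed function of $(G,\zeta,\Pi_\theta\zeta)$. Compare the law of this triple with a reference law under which $\operatorname{Cov}G=I-\delta\operatorname{diag}(I,WW^\top)$, and the third component consists of $\eta$-jumps independent of $\zeta$. The two Gaussian covariances have spectra in $[1/2,2]$ and differ by a matrix of rank two, so they contribute $O(1)$ to the Kullback–Leibler divergence. The jumps contribute the entropy of $\Pi_\theta\zeta$. The mutual information between $\theta$ and the sample is therefore at most
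$$Cn\{1+d\eta\log(1/\eta)\}\le C'c_0\,dL.$$

A Hamming ball of radius $d/2$ has at most $2^dD^{d/2}$ points. By Fano's inequality, any estimator of $\theta$ has Hamming error at least $d/2$ with probability at least $1/2$. Testing against the constant vector on the anchors gives
$$\|E_\theta-E_{\theta'}\|\ge\tfrac12\delta\sqrt s\,\sqrt{2d_H(\theta,\theta')/d},$$
where $d_H$ is the Hamming distance. Passing from an estimate of $E$ to the nearest $E_{\theta'}$ proves the bound.

**(c) The term $sN^{-1/2}$ in both norms.** We adapt the row-wise mixture argument of Cai and Zhou (2012) and Cai, Liu and Zhou (2016). Candidate coordinates let it cover the full range $s\lesssim\sqrt N$. Let $\lambda=\sqrt{c_0/N}$, assume $s\lambda\le1/4$, and put $d=s^2D$.

Use $dD$ candidates as in (b), and $2d$ anchors divided into $s$ groups of size $2sD$. Each $k\le d$ chooses $\theta_k\le D$ and a set $J_k$ containing one anchor from each group. The prior is uniform, subject to no anchor being chosen more than $s$ times. Let $E$ have entries $\lambda$ joining $(k,\theta_k)$ to $J_k$, and let the data be $\mathcal N(0,\Sigma(E))$.

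Fix $k$ and condition on all other choices. Each group has at least $sD$ available anchors. The index $\theta_k$ and the elements of $J_k$ are independent and uniform over their available values. Let $E_0$ be $E$ with the edges of $k$ deleted, and let $p_0$ be the corresponding density. Put $M=(I+E_0)^{-1}$ or $(I-E_0)^{-1}$ in the two problems, so that $\|M\|_{\ell_1}\le2$.

Fix $\theta_k$. For two choices $J,J'$, put $v=\lambda\mathbf 1_J$ and $v'=\lambda\mathbf 1_{J'}$. Gaussian integration shows that $\int p_Jp_{J'}/p_0$ equals
$$\frac1{1-v^\top Mv'}\qquad\text{or}\qquad\left\{\frac{(1-v^\top Mv)(1-v'^\top Mv')}{1-(v+v')^\top M(v+v')}\right\}^{1/2},$$
respectively. Both are at most $\exp(C|v^\top Mv'|+Cs^2\lambda^4)$.

Let $y_l=|(M\mathbf 1_{J'})_l|$. Then $y_l\le2$ and $\sum_ly_l\le2s$. Since $n\lambda^2=c_0L$, convexity gives $e^{Cn\lambda^2y_l}\le1+y_lp^{2Cc_0}$. Therefore
$$\mathbb E_J\exp(Cn|v^\top Mv'|)\le\exp(2p^{2Cc_0}/D)\le e.$$
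Also, $ns^2\lambda^4\le c_0L$. By Jensen's inequality, the mixture of sample laws over $J_k$ has divergence at most $1+Cc_0L$ from $p_0^{\otimes n}$.

By Fano's inequality, every estimator of $\theta_k$ errs with probability at least $3/4$. Hence the Hamming error in $\theta$ is at least $d/2$ with probability at least $1/2$. Testing against the constant vector on the anchors shows that any two configurations satisfy
$$\|E-\tilde E\|_{\ell_1}\ge\|E-\tilde E\|\ge s\lambda\sqrt{d_H(\theta,\tilde\theta)/d}.$$
This proves the bound.

Parts (a) and (c) give the $\ell_1$ statement, and parts (b) and (c) give the spectral statement. ∎
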